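\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}

\title{Optimality of constant inflow: an exact criterion for a bottleneck with general holding time, and undecidability for master equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sadeghi et al.\ \cite{sadeghi} and Katriel \cite{katriel} studied a bottleneck with exponential holding time, in which no inflow outperforms the constant inflow with the same mean. We settle the question for every positive holding time $S$ of finite mean. A positive constant inflow is optimal, among periodic and non-periodic inflows with the same mean, exactly when it is at least a critical value in $[0,\infty]$. This value is zero if and only if $\E\sin(\omega S)\ge0$ for all $\omega>0$. Varying the inflow multiplies the throughput by at most $1.2984\ldots$, and this constant is sharp. A frequency criterion of the same kind decides whether periodic inflow can improve a linear output of an irreducible master equation in which the inflow drives one transition. For general finite master equations we prove that this question is undecidable, even when the equation is fixed and only the output varies.
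\end{abstract}

\section{Introduction}

Periodic control rests on the observation that a process may produce more when its input varies in time than when the same total input is supplied steadily \cite{bittanti}. One would like to have a test which tells, from the equations of a process, whether this happens.

A basic example is the bottleneck
\begin{equation}\label{de}
x'(t)=\sigma(t)(1-x(t))-\lambda x(t),
\end{equation}
with occupancy $x$, inflow $\sigma\ge0$ and output rate $\lambda x$. Here constant inflow is optimal for a given mean. This was shown for switching inflows in \cite{sadeghi}, and for periodic inflows by optimal control methods (see \cite{radhawi}). Katriel \cite{katriel} derived it from a quadratic identity, and removed the assumption of periodicity.

The improvement due to periodic forcing is now called the gain of entrainment \cite{katz}. Massas and Margaliot \cite{mm1} proved that it is never positive in the ribosome flow model, whose one-site case is (\ref{de}), and Zhou \cite{zhou} studied the effect of nonlinear hindrance. For stable linear systems with quadratic output, a frequency criterion is given in \cite{mm2}. Two questions are left open in \cite{mm1,mm2}: which structural property of a transport system rules out a gain, and whether tractable conditions for a gain can be found for nonlinear systems.

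In (\ref{de}) an admitted customer holds the entrance for an exponentially distributed time. A security check or a catalytic cycle usually has several stages, so we allow any holding time $S>0$ with mean $m<\infty$. Put $g(t)=\mathbb{P}(S>t)$. By an \emph{inflow} we mean a non-negative locally integrable function $\sigma$. Starting from an empty system, the occupancy $x$ and the admission rate $J$ satisfy
\begin{equation}\label{model}
x(t)=\int_0^t g(t-r)J(r)\,dr,\qquad J=\sigma(1-x).
\end{equation}
For $g(t)=e^{-\lambda t}$ this is (\ref{de}). In general $x(t)$ is the probability that a single server with no waiting room is busy, when arrivals are Poisson with rate $\sigma(t)$. The average inflow and output are
$$\bar\sigma=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\sigma\,dt,\qquad
w[\sigma]=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau J\,dt.$$
A constant inflow $s$ gives $w[s]=s/(1+ms)$. We say that $\sigma$ \emph{gains} if $w[\sigma]>w[\bar\sigma]$.

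In queueing theory, the absence of a gain corresponds to Ross's conjecture \cite{ross} that fluctuations of the arrival rate increase the proportion of lost customers. This was confirmed for certain Markov-modulated models \cite{fond,niu} and disproved in general by Heyman \cite{heyman}. Thus it is known that a gain can occur in a loss system. We know of no earlier description of the holding times and loads for which it does.

In section \ref{periodic} we give this description for (\ref{model}), starting from the two integrations used in \cite{katriel}. A gain is possible exactly below a critical mean inflow, which vanishes exactly when the linear map $J\mapsto x$ is passive. In section \ref{size} we find the largest possible gain. We also show that for phase-type holding times the classical second-order test underestimates the critical inflow whenever the latter is positive. Section \ref{general} treats non-periodic inflows.

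In sections \ref{master} and \ref{nonlinear} we ask how far such a criterion can extend. It carries over to irreducible master equations with one driven transition. On the other hand, no algorithm detects a gain for general finite master equations with linear output, or for (\ref{de}) followed by a linear chain with quartic output. For these classes the second question above has a negative answer.

Undecidability is known for the value of ergodic unobservable Markov decision processes in discrete time \cite{chatterjee}, and for several stability problems in continuous time \cite{korda,shevchenko,switched}. In our problem there is one scalar input in continuous time, and the value to be beaten is that of the constant input with the same mean. The idea of recognizing integers through trigonometric functions and differential equations goes back to \cite{richardson,adler}.

\section{Periodic inflow}\label{periodic}

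\begin{theorem}\label{main}
Let $S>0$ have finite mean. There is $\sigma_c\in[0,\infty]$ such that, for every $\bar\sigma>0$, some periodic inflow with mean $\bar\sigma$ gains if and only if $\bar\sigma<\sigma_c$. Moreover, $\sigma_c=0$ if and only if
\begin{equation}\label{crit}
\E\sin(\omega S)\ge0\quad\mbox{for all }\omega>0.
\end{equation}
\end{theorem}

The transfer function from $J$ to $x$ is
$$G(z)=\int_0^\infty e^{-zt}g(t)\,dt=\frac{1-\E e^{-zS}}{z}.$$
Since $\re G(i\omega)=\E\sin(\omega S)/\omega$, condition (\ref{crit}) is the passivity condition $\re G(i\omega)\ge0$. It holds whenever $S$ has a non-increasing density, as one sees by pairing consecutive half-periods of the sine. If $S$ is a sum of $k$ independent exponential stages with rates $\lambda_l$, then $\E\sin(\omega S)$ has the sign of $\sin\big(\sum_l\arctan(\omega/\lambda_l)\big)$. Hence, whatever the rates, constant inflow is optimal at every load for $k\le2$, and is beaten at all small loads for $k\ge3$.

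For a $T$-periodic locally integrable $f$ we denote its mean by $\av f$, and write
$$g*f(t)=\int_0^\infty g(r)f(t-r)\,dr=\E\int_{t-S}^tf,\qquad Ff(t)=\E f(t-S).$$
The function $g*f$ is absolutely continuous. Since $\sum_{k\ge0}g(r+kT)\le1+m/T$, we have
\begin{equation}\label{conv}
(g*f)'=f-Ff,\qquad \|g*f\|_\infty\le(T+m)\av{|f|}.
\end{equation}

Theorem \ref{main} rests on two lemmas. The first describes the vacancy $v=1-x$ in the periodic regime.

\begin{lemma}\label{regime}
If $\sigma$ is $T$-periodic and $\bar\sigma>0$, the equation
\begin{equation}\label{per}
v=1-g*(\sigma v)
\end{equation}
has exactly one bounded $T$-periodic solution. It satisfies $v\ge e^{-g*\sigma}$ and $w[\sigma]=\av{\sigma v}$.
\end{lemma}

The second parametrizes inflows by the shape of their admission rate. Call $j$ a \emph{profile} if it is periodic, non-negative and locally integrable, with $\av j=1$. Associate with it the continuous function $y=g*j-m$, which has mean zero.

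\begin{lemma}\label{identity}
The periodic inflows with positive mean are exactly the functions
\begin{equation}\label{param}
\sigma=\frac{sj}{1-sy},
\end{equation}
where $j$ is a profile, $s>0$ and $s\max y<1$. For this inflow $v=(1-sy)/(1+ms)$, $w[\sigma]=w[s]$, and
\begin{equation}\label{id}
\bar\sigma=s+s^2\Phi,\qquad \Phi=\av{jy}+\av{\sigma y^2}.
\end{equation}
\end{lemma}

We first deduce the theorem. Since $w[s]$ is strictly increasing, the inflow (\ref{param}) gains if and only if $s>\bar\sigma$, that is, $\Phi<0$.

Fix $j$ and let $s$ vary. The inflow $j/(s^{-1}-y)$ is pointwise non-decreasing in $s$. So $\bar\sigma$ and $\Phi$ are continuous and non-decreasing in $s$, the former strictly increasing. As $s\to0$ they tend to $0$ and $\av{jy}$ respectively. At the upper end of the range of $s$ we have $\bar\sigma\to\infty$. This is clear if $y\equiv0$. Otherwise $\min v\to0$ as $s\to1/\max y$, whereas $v\ge e^{-(T+m)\bar\sigma}$ by Lemma \ref{regime} and (\ref{conv}).

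Thus each profile yields exactly one inflow of each positive mean. The means at which this inflow gains form an interval $(0,\sigma_j)$, where $\sigma_j>0$ if and only if $\av{jy}<0$. The first assertion follows, with $\sigma_c=\sup_j\sigma_j$.

If $j$ is a trigonometric polynomial with Fourier coefficients $\hat j_k$, then
$$\av{jy}=\sum_{k\ne0}|\hat j_k|^2\re G(2\pi ik/T).$$
Under (\ref{crit}) this is non-negative. By (\ref{conv}), $\av{jy}$ is continuous in $j$ for the $L^1$ norm, so approximation by Fej\'er means gives $\av{jy}\ge0$ for all profiles, and $\sigma_c=0$. If (\ref{crit}) fails at $\omega$, then $j=1+\cos\omega t$ has $\av{jy}<0$, and $\sigma_c>0$. This proves Theorem \ref{main}.

\medskip
To prove Lemma \ref{identity}, let $\sigma$ be given by (\ref{param}) and put $v=(1-sy)/(1+ms)$. Then $\sigma v=w[s]j$, so
$$1-g*(\sigma v)=1-w[s](m+y)=v,$$
and Lemma \ref{regime} gives $w[\sigma]=w[s]$. Conversely, given $\sigma$, let $v>0$ solve (\ref{per}) and put $w=\av{\sigma v}$. Then $1-mw=\av v>0$. With $j=\sigma v/w$ and $s=w/(1-mw)$ we get $v=(1-mw)(1-sy)$, which gives (\ref{param}) and $s\max y<1$. Finally, we average the equation $\sigma=sj+s\sigma y$, first as it stands and then after multiplication by $y$:
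$$\bar\sigma=s+s\av{\sigma y},\qquad \av{\sigma y}=s\av{jy}+s\av{\sigma y^2}.$$
Together these give (\ref{id}).

\medskip
To prove Lemma \ref{regime}, let
$$\Gamma f(t)=\int_{-\infty}^t e^{-\int_r^t\sigma}f(r)\,dr$$
be the periodic solution of $v'+\sigma v=f$. For $f\ge0$ we have $\Gamma f\ge c\av f$, with $c=Te^{-T\bar\sigma}$. The operator $\mathcal PJ=\sigma\,\Gamma FJ$ preserves positivity and means, and $\mathcal PJ\ge c\av J\sigma$ for $J\ge0$. Applying this to the positive and negative parts of $J$ gives
$$\av{|\mathcal PJ|}\le(1-c\bar\sigma)\av{|J|}\qquad\mbox{when }\av J=0.$$
So the fixed points of $\mathcal P$ are the multiples of a single profile.

By (\ref{conv}), $v+g*(\sigma v)$ is constant if and only if $v'+\sigma v=F(\sigma v)$, that is, $v=\Gamma FJ$ for a fixed point $J$. The constant is positive when $J$ is the fixed profile, so exactly one multiple solves (\ref{per}).

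Now extend $1-x$ by zero to $t<0$, and put
$$v_N(t)=\frac1N\sum_{k=0}^{N-1}(1-x)(t+kT).$$
By (\ref{model}), $v_N+g*(\sigma v_N)\to1$ pointwise. Also $|v_N(t+T)-v_N(t)|\le1/N$. Since $g(t-r)\sigma(r)$ is integrable over $r<t$, every weak-$*$ limit point of $v_N$ in $L^\infty(\mathbb R)$ is a periodic solution of (\ref{per}). Hence $v_N\to v$, and
$$\frac1{NT}\int_0^{NT}\sigma(1-x)\,dt=\frac1T\int_0^T\sigma v_N\,dt\longrightarrow\av{\sigma v}.$$

The lower bound comes from the usual comparison with an infinite-server queue. Give every arrival, admitted or not, an independent holding time. The server is certainly vacant at $t$ if none of these extends past $t$, and the number that do is a Poisson variable. Therefore
\begin{equation}\label{void}
1-x(t)\ge\exp\Big(-\int_0^tg(t-r)\sigma(r)\,dr\Big)
\end{equation}
for every inflow. In the periodic case this gives $v\ge e^{-g*\sigma}$.

\section{Size of the gain and of the critical inflow}\label{size}

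\begin{theorem}\label{bound}
For every $S>0$ with finite mean $m$ and every periodic inflow,
\begin{equation}\label{ub}
w[\sigma]\le\frac{1-e^{-m\bar\sigma}}{m}\le\gamma\,w[\bar\sigma],\qquad
\gamma=\max_{a>0}\frac{(1+a)(1-e^{-a})}{a}=1.2984\ldots
\end{equation}
If $S$ is deterministic, the middle expression is the supremum of $w[\sigma]$ over periodic inflows with mean $\bar\sigma$, and $\sigma_c=\infty$. For fixed $m$ and $\bar\sigma$, the supremum tends to this expression as $\operatorname{Var}S\to0$.
\end{theorem}

In particular, $\gamma$ cannot be lowered even for sums of exponential stages.

By Lemma \ref{regime} and Jensen's inequality, $mw[\sigma]=1-\av v\le1-e^{-m\bar\sigma}$, which gives (\ref{ub}).

For the lower bound take $\eta>0$ and $T=m+2\eta$. Let $\sigma$ equal $T\bar\sigma/\eta$ on $[0,\eta]$ and vanish on the rest of the period, and put $q=\int_0^T\sigma v\,dt$. Since $kT-\eta\ge m+k\eta$ for $k\ge1$, equation (\ref{per}) and Chebyshev's inequality give
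$$1-v(0)\le q\sum_{k\ge1}g(kT-\eta)\le2q\,\eta^{-2}\operatorname{Var}S.$$
Since $v'\ge-\sigma v$, we also have $q\ge v(0)(1-e^{-T\bar\sigma})$. Hence
$$w[\sigma]=\frac qT\ge\frac{1-e^{-m\bar\sigma}}{(m+2\eta)(1+2\eta^{-2}\operatorname{Var}S)}.$$
The remaining assertions follow, because $1-e^{-a}>a/(1+a)$ for $a>0$.

\medskip
We next compare $\sigma_c$ with the prediction of the second-order frequency test, or $\pi$-test \cite{bittanti}. For the profile $1+a\cos\omega t$,
$$\Phi=\tfrac12a^2\big(\re G(i\omega)+s|G(i\omega)|^2\big)+O(a^3).$$
When $G$ has no imaginary zeros, the test therefore detects a gain for means below
$$\sigma_\pi=\sup_{\omega>0}\Big(-\re\frac1{G(i\omega)}\Big).$$
Recall that $S$ is of \emph{phase type} if it is the absorption time of a finite Markov chain. In this case (\ref{model}) is a finite linear compartmental system with a bottleneck entrance.

\begin{theorem}\label{phase}
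If $S>0$ is of phase type and (\ref{crit}) fails, then
$$0<\sigma_\pi<\sigma_c<\infty.$$
For each $\bar\sigma>\sigma_\pi$ there is $\epsilon>0$ such that no periodic inflow with mean $\bar\sigma$ and $\|v/\av v-1\|_\infty\le\epsilon$ gains.
\end{theorem}

Every such system thus has a range of loads at which constant inflow is locally optimal but not globally optimal.

To prove this, note that $f(z)=\E e^{-zS}$ is rational, is $O(1/z)$ at infinity, and has $|f(z)|<1$ for $\re z\ge0$, $z\ne0$. Hence
$$H(z)=\frac1{G(z)}-z=\frac{zf(z)}{1-f(z)}$$
is rational and bounded on $\re z\ge0$, with $H(0)=1/m$ and $H(\infty)\ge0$. It is the Laplace transform of a finite signed measure $\nu$, whose total variation we denote by $\|\nu\|$. Since (\ref{crit}) fails, $\sigma_\pi=\sup_\omega(-\re H(i\omega))$ is positive, and is attained at some $\omega\in(0,\infty)$.

For the inflow (\ref{param}) put $u=-sy=v/\av v-1$ and $R=sFj\ge0$. As $HG=f$, comparison of Fourier coefficients gives $R=s-\nu*u$. By (\ref{conv}), $\sigma=(R-u')/(1+u)$. Since $u'/(1+u)$ has mean zero,
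\begin{equation}\label{uform}
\bar\sigma-s=-\av{\frac{Ru}{1+u}}=-\av{\frac{\nu*u+su}{1+u}}.
\end{equation}
So for any bounded periodic $\chi\ge u/(1+u)$, with $\phi=u-\chi$,
\begin{equation}\label{chi}
\bar\sigma-s\ge-\av{R\chi}=s\av\phi+\av{\chi\,(\nu*u)}.
\end{equation}

First take $\chi=u/(1+u)$, so that $u^2=(1+u)\phi$ and $\phi\ge0$. Parseval's identity gives $\av{u\,(\nu*u)}\ge-\sigma_\pi\av{u^2}$. If $|u|\le\epsilon$, then (\ref{chi}) yields
$$\bar\sigma-s\ge\big(s-(1+\epsilon)\sigma_\pi-\epsilon\|\nu\|\big)\av\phi.$$
This excludes $s>\bar\sigma$ when $\epsilon\le(\bar\sigma-\sigma_\pi)/(\sigma_\pi+\|\nu\|)$, proving the last assertion.

Next take $\chi=\max\{u/(1+u),-2\}$. For $u\ge-2/3$ we have $\phi=(1+u)\chi^2$, and for $-1<u<-2/3$ we have $\phi>1$. Thus $|\chi|\le2$ and $\chi^2\le4\phi$. Writing $\nu*u=\nu*\chi+\nu*\phi$ in (\ref{chi}), we obtain
$$\bar\sigma-s\ge(s-6\|\nu\|)\av\phi.$$
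A gain therefore requires $\bar\sigma<s<6\|\nu\|$, so $\sigma_c\le6\|\nu\|$.

It remains to show that $\sigma_c>\sigma_\pi$. At the maximizing frequency write $H(i\omega)=-\sigma_\pi+i\beta\omega$. The rational function $K(z)=H(z)+\sigma_\pi-\beta z$ vanishes at $\pm i\omega$ but not at $0$. Hence $K(ik\omega)\ne0$ for some integer $k\ge2$, and there is a real sinusoid $\psi$ with
$$\nu*\psi+\sigma_\pi\psi-\beta\psi'=\cos k\omega t.$$
Take $s=\sigma_\pi$ and $u=-a\cos\omega t+b\psi$. For small $a,b$, the function $j=1-(u'+\nu*u)/s$ is a profile with $y=-u/s$ and $s\max y<1$. Subtracting $\beta u'$ from the last numerator in (\ref{uform}) does not change the mean, so
$$\bar\sigma-s=-b\av{\frac{\cos k\omega t}{1-a\cos\omega t+b\psi}}.$$
For small $a>0$ and $b=0$, the last average is $\sum_la^l\av{\cos k\omega t\,\cos^l\omega t}>0$. So for small $b>0$ this profile has $\Phi<0$ at $s=\sigma_\pi$.

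Now increase $s$ until $\Phi$ first vanishes. This must happen, since $\bar\sigma\to\infty$ while $s$ stays bounded. At that point $\sigma_j=\bar\sigma=s>\sigma_\pi$, which completes the proof.

\section{Extension to non-periodic inflow}\label{general}

\begin{theorem}\label{nonper}
Let $S>0$ have finite mean. Every inflow with $\bar\sigma<\infty$ satisfies (\ref{ub}). If also $\bar\sigma\ge\sigma_c$, then $w[\sigma]\le w[\bar\sigma]$.
\end{theorem}

This applies to almost every path of a stationary ergodic random inflow with finite mean, and a periodic inflow with uniformly random phase is of that type. Hence, for the single server without waiting room, Ross's inequality holds for all such inflows of mean $\bar\sigma>0$ if and only if $\bar\sigma\ge\sigma_c$.

For the proof we may assume that $\sigma$ is not almost everywhere zero. Choose $a>0$ with $g(a)>0$. Since $x\le1$, the integral of $J$ over any interval of length $a$ is at most $1/g(a)$. For $\ell\ge a$ and large $\tau$, let $J_*$ be the $(\tau+\ell)$-periodic function equal to $J$ on $[0,\tau]$ and to zero on $(\tau,\tau+\ell)$. It obeys the same bound, so on $[0,\tau]$
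$$g*J_*\le x+\delta,\qquad\delta=\frac1{g(a)}\sum_{k\ge0}g(\ell+ka).$$
Here $\delta$ does not depend on $\tau$, and $\delta\to0$ as $\ell\to\infty$. Put
$$v_*=1-\frac{g*J_*}{1+\delta},\qquad\sigma_*=\frac{J_*}{(1+\delta)v_*}.$$
On $[0,\tau]$ we have $v_*\ge(1-x)/(1+\delta)$, which is positive by (\ref{void}). On the rest of the period $v_*$ is non-decreasing, by (\ref{conv}). So $\sigma_*$ is a periodic inflow which is at most $\sigma$ on $[0,\tau]$ and vanishes on the rest of the period. By Lemma \ref{regime},
$$w[\sigma_*]=\frac1{(1+\delta)(\tau+\ell)}\int_0^\tau J\,dt.$$

Fix $\sigma_1>\bar\sigma$, and let $W(\sigma_1)$ be the supremum of $w$ over periodic inflows with mean $\sigma_1$. For large $\tau$ the mean of $\sigma_*$ is below $\sigma_1$. Increasing $s$ in (\ref{param}) until the mean reaches $\sigma_1$ increases the output, so $w[\sigma_*]\le W(\sigma_1)$. Letting $\tau\to\infty$ and then $\ell\to\infty$ gives $w[\sigma]\le W(\sigma_1)$. We bound $W(\sigma_1)$ by Theorem \ref{bound} or Theorem \ref{main} and let $\sigma_1$ decrease to $\bar\sigma$, which proves both assertions.

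\section{Extension to master equations}\label{master}

We now consider a finite master equation with linear output $c^Tp$,
\begin{equation}\label{me}
p'(t)=(A+\sigma(t)B)p(t).
\end{equation}
The matrices $A,B$ have non-negative off-diagonal entries and zero column sums, $A+B$ is irreducible, and $A,B,c$ are rational. For a periodic inflow with positive mean, the period map is a strictly positive stochastic matrix. So there is a unique periodic solution of total mass one, and it is positive and attracting. The inflow gains if $\av{c^Tp}$ exceeds its value for the constant inflow with the same mean.

\begin{theorem}\label{dichotomy}
(a) For systems (\ref{me}) in which $B$ contains a single transition, there is an algorithm which decides whether some periodic inflow gains.

(b) There is a fixed pair $A,B$ for which no algorithm, given $c$, decides whether some periodic inflow gains.
\end{theorem}

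For (a), we may suppose that the driven transition is $0\to1$, at rate $\sigma$. State $0$ can be reached from every state without using it. So $A$ has a unique stationary distribution $\pi$, with $\pi_0>0$, and $e^{At}$ decays exponentially on vectors of zero sum. Writing $e_0,e_1$ for the unit vectors, the periodic solution is characterized by
$$p(t)=\pi+\int_0^\infty e^{Ar}(e_1-e_0)\,(\sigma p_0)(t-r)\,dr.$$
Thus $v=p_0/\pi_0>0$ is the unique periodic solution of (\ref{per}), with the possibly signed kernel $g(t)=e_0^Te^{At}(e_0-e_1)$. Moreover,
$$\av{c^Tp}=c^T\pi+c_*\av{\sigma v}$$
for a computable rational number $c_*$. For constant inflow, $v(1+m\sigma)=1$ with $m=\int_0^\infty g$. Since $\sigma p_0$ is bounded as $\sigma\to\infty$, this forces $m>0$.

The proof of Lemma \ref{identity} now applies without change, with $w[\sigma]=\av{\sigma v}$. If $c_*>0$, a gain means $\Phi<0$. As in section \ref{periodic}, this occurs for some $j$ and $s$ if and only if $\re G(i\omega)<0$ for some $\omega$. That is a sign condition on a rational function, which Sturm's theorem decides. If $c_*=0$ there is no gain. If $c_*<0$ there is always a gain, because $G(0)=m>0$, so that $1+\cos\omega t$ has $\Phi>0$ for small $\omega$.

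Part (b) is proved in the next section.

\section{Nonlinear output rate}\label{nonlinear}

As in \cite{sadeghi}, let the bottleneck feed a positive linear system. We take the chain
\begin{equation}\label{chain}
x_1'=\sigma(1-x_1)-x_1,\qquad x_k'=x_{k-1}-x_k\quad(2\le k\le n),
\end{equation}
started empty. Its state remains in $[0,1]^n$, its steady states have $x_1=\dots=x_n$, and under periodic inflow it converges to a periodic solution. For a polynomial $h$ put
$$w_h[\sigma]=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau h(x(t))\,dt.$$

\begin{theorem}\label{undec}
There is a fixed $n$ for which the following hold.

(i) No algorithm, given a rational polynomial $h$ of degree at most four which vanishes at all steady states, distinguishes between the cases:
\begin{itemize}
\item[(N)] $w_h[\sigma]\le0$ for every inflow;
\item[(Y)] for every $\bar\sigma>0$ there are smooth periodic inflows with mean $\bar\sigma$, arbitrarily close to $\bar\sigma$ in the uniform norm, with $w_h[\sigma]>0$.
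\end{itemize}

(ii) Fix a rational $\eta\in(0,\frac12)$, and append a second bottleneck
$$x_{n+1}'=\sigma_2(x)(1-x_{n+1})-\lambda_2(x)x_{n+1},\qquad x_{n+1}(0)=0,$$
with output $x_{n+1}$. No algorithm, given rational polynomials $\sigma_2,\lambda_2$ which are non-negative on $[0,1]^n$, distinguishes the case in which every inflow has average output at most $\eta$ from the case in which some periodic inflow has average output at least $1-\eta$. This holds even if all constant inflows have average output zero.
\end{theorem}

By (i), the problem remains undecidable if the mean is prescribed, if only small oscillations are allowed, or if non-periodic inflows are admitted. The gains we construct in (i) are very small. Those in (ii) are large, but there the mean is not prescribed, and the inflows used have small mean.

Theorem \ref{dichotomy}(b) follows from (i). Consider a Markov chain on $\{0,1\}^n$, started at zero. The bit $X_1$ switches on at rate $\sigma$ and off at rate $1$, and for $k\ge2$ the bit $X_k$ is overwritten by $X_{k-1}$ at rate $1$. This chain is irreducible for $\sigma>0$, and the means $\E X_k$ solve (\ref{chain}). Let (\ref{me}) describe four independent copies $X^1,\dots,X^4$. Replacing each monomial $x_{k_1}\cdots x_{k_r}$ of $h$ by $X^1_{k_1}\cdots X^r_{k_r}$ gives a rational vector $c$ with $c^Tp(t)=h(x(t))$. The matrices $A,B$ depend only on $n$.

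To prove Theorem \ref{undec} we use the following form of the Davis--Putnam--Robinson--Matiyasevich theorem \cite{mat}. There are integers $d$ and $\kappa\ge2$ such that no algorithm decides whether an integer polynomial $Q$ in $d$ variables, of degree at most $\kappa$, has a zero in $\mathbb Z^d$. Fix these and put $N=2\kappa+6$.

\begin{lemma}\label{code}
There is $n$, depending only on $d$ and $\kappa$, with the following property. From $Q$ one can compute a positive integer $C_0$ and non-negative rational polynomials $U,P$ on $\mathbb R^n$, of degree at most four and vanishing at all steady states, such that:

(a) If $Q$ has no integer zero, then for every inflow and all $0\le t_1<t_2$,
$$\int_{t_1}^{t_2}U(x)\,dt\le C_0\Big(1+\int_{t_1}^{t_2}P(x)\,dt\Big).$$

(b) If $Q$ has an integer zero, then for $\epsilon=1,\frac12,\frac13,\dots$ there are smooth periodic functions $\varphi_\epsilon$, which are $O(\sqrt\epsilon)$ together with their first $n$ derivatives, such that on any solution of the differential equations (\ref{chain}) with $x_n=\xi+\varphi_\epsilon$,
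$$U=\epsilon^{2N}(1+O(\epsilon)),\qquad P=O(\epsilon^{2N+2}),$$
uniformly in $t$ and in the constant $\xi$.
\end{lemma}

We first deduce the theorem. With $D=d/dt$, (\ref{chain}) gives $x_{n-k}=(1+D)^kx_n$. So $x_n=\xi+\varphi_\epsilon$ is the periodic response to
\begin{equation}\label{flat}
\sigma=\frac{(1+D)^nx_n}{1-(1+D)^{n-1}x_n},
\end{equation}
provided the numerator and denominator are positive.

For (i) take $h=U/C_0-P$. If $Q$ has no integer zero, (a) gives (N). If it has one, then $h>0$ along the solution in (b) for small $\epsilon$. As $\epsilon\to0$, the inflow (\ref{flat}) tends to $\xi/(1-\xi)$, uniformly in $t$ and locally uniformly in $\xi\in(0,1)$. By the intermediate value theorem we can choose $\xi$, tending to $\bar\sigma/(1+\bar\sigma)$, so that its mean is exactly $\bar\sigma$. This gives (Y).

For (ii) take $\sigma_2=\eta U/(2C_0)$ and $\lambda_2=P+x_1^{4N+2}$. Under constant inflow, $x_{n+1}\to0$. If $Q$ has no integer zero, then (a) gives $\int_r^t\lambda_2\ge2a/\eta-1$, where $a=\int_r^t\sigma_2$. Hence
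$$x_{n+1}(t)\le\int_0^t\sigma_2\,e^{-\int_r^t\lambda_2}\,dr\le\int_0^\infty\min\{1,e^{1-2a/\eta}\}\,da=\eta.$$
If $Q$ has an integer zero, let $\xi$ be a sufficiently large fixed multiple of $\sqrt\epsilon$. For small $\epsilon$, (\ref{flat}) is then positive and $x_1=O(\sqrt\epsilon)$, so $\sigma_2>0$ and $\lambda_2/\sigma_2=O(\epsilon)$ along the periodic solution. Therefore
$$\liminf_{t\to\infty} x_{n+1}(t)\ge\min\frac{\sigma_2}{\sigma_2+\lambda_2}\ge1-\eta,$$
the minimum being taken along that solution. This proves Theorem \ref{undec}.

\medskip
To prove Lemma \ref{code}, we encode the equation $Q=0$ in a system of differential and algebraic equations. We then read its unknowns from the amplitudes of $x_n$ at different frequencies.

\emph{The equations.} Take real functions $\rho,r_k$ and complex functions $Z,W_k,V_k$, where $1\le k\le d$, and list their real components as $Y_1,\dots,Y_M$. Let $\mathcal R$ be the vector of the real and imaginary parts of
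\begin{equation}\label{res}
\begin{gathered}
\rho',\qquad r_k',\qquad Z'-i\rho Z,\qquad W_k'-ir_kW_k,\\
|Z|^2-\rho^2,\qquad\rho(W_k-\rho)-(Z-\rho)V_k,\qquad\rho^\kappa Q(r/\rho).
\end{gathered}
\end{equation}
The last entry is a homogeneous polynomial in $(\rho,r)$. When $\mathcal R=0$ and $\rho\ne0$, each $W_k$ must return to $\rho$ whenever $Z$ does, which forces $r_k/\rho$ to be an integer.

\emph{Construction of $U$ and $P$.} For multi-indices $\alpha\in\mathbb Z_{\ge0}^{2M}$ with $1\le|\alpha|\le N$, put
$$\omega_\alpha=\sum_{l=1}^{2M}\alpha_l(N+1)^{l-1}.$$
These are distinct positive integers. Let $\Omega$ be the largest, and set $n=(N+1)(2\Omega+1)+2$. Hermite interpolation gives polynomials $p_\alpha$ over $\mathbb Q(i)$, of degree at most $n-3$, such that $p_\alpha-1$ vanishes to order at least $N+1$ at $i\omega_\alpha$, and $p_\alpha$ does so at all the other points $ik$ with $k\in\mathbb Z$, $|k|\le\Omega$. Put
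$$z_\alpha=\theta\,p_\alpha(D)x_n.$$
By (\ref{chain}), $z_\alpha$ and $z_\alpha'$ are linear forms in $x_2,\dots,x_n$, and they vanish at steady states. We fix a rational $\theta>0$ such that all $|z_\alpha|\le\frac12$ on $[0,1]^n$. For the $l$-th unit multi-index we write $z_l$ and $\omega_l$. We put $z^\alpha=\prod_lz_l^{\alpha_l}$, and define
$$Y_j=|z_{2j-1}|^2-|z_{2j}|^2.$$
All the unknowns in (\ref{res}) then have modulus at most one. Since $|x_k'|\le1$ for $k\ge2$, the function $\mathcal R(t)$ is bounded and Lipschitz, with computable constants independent of the inflow.

Each entry of $\mathcal R$ is a linear combination of the $Y_j'$, which are quadratic forms in $x$, and of the monomials $|z^\alpha|^2$. The same is true of $\rho^N$. Replace each $|z^\alpha|^2$ by $|z_\alpha|^2$, and call the results $\widetilde{\mathcal R}$ and $E$. Their entries are quadratic forms in $x$. Let $\Delta$ be the vector of all differences $z_{\alpha+\beta}-z_\alpha z_\beta$ with $|\alpha+\beta|\le N$, and define
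$$U=E^2,\qquad P=|\widetilde{\mathcal R}|^2+|\Delta|^2.$$
These have degree at most four and vanish at steady states. Induction on $|\alpha|$ gives $|z_\alpha-z^\alpha|\le|\alpha||\Delta|$ on $[0,1]^n$, so that
\begin{equation}\label{compare}
U\le2\rho^{2N}+CP,\qquad|\mathcal R|^2\le CP.
\end{equation}
Here, and in the proof of (a), $C$ and the implied constants can be computed from $Q$.

\emph{Proof of (a).} Fix $t_0$ with $\rho_0=\rho(t_0)\ne0$, and measure time from $t_0$. Put $\epsilon=|\rho_0|\le1$ and $\mu_k=r_k(0)/\rho_0$. Let $\delta$ be the maximum of $|\mathcal R|$ on $[0,4\pi/\epsilon]$. On this interval $\rho$ and $r_k$ change by $O(\delta/\epsilon)$, and hence
$$Z(t)=Z(0)e^{i\rho_0t}+O(\delta/\epsilon^2),\qquad W_k(t)=W_k(0)e^{i\mu_k\rho_0t}+O(\delta/\epsilon^2).$$
Also $\big||Z(0)|-\epsilon\big|\le\delta/\epsilon$. So there are two times in the interval, exactly $2\pi/\epsilon$ apart, at which $Z-\rho=O(\delta/\epsilon^2)$. At both times, the entry of (\ref{res}) containing $V_k$ gives $W_k=\rho_0+O(\delta/\epsilon^3)$. Comparing the two values, we find
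$$|e^{2\pi i\mu_k}-1|=O(\delta/\epsilon^4).$$
Thus an integer point $\mu^*$ nearest to $\mu$ is within $O(\delta/\epsilon^4)$ of it. Both points have coordinates of modulus at most $2/\epsilon$, and in that region $\nabla Q=O(\epsilon^{1-\kappa})$. Since $|Q(\mu)|\le\delta\epsilon^{-\kappa}$ and $Q$ has no integer zero,
$$1\le|Q(\mu^*)|\le C\delta\epsilon^{-\kappa-3}.$$

As $\mathcal R$ is Lipschitz, it follows that $|\mathcal R|\ge\epsilon^{\kappa+3}/C$ on a subinterval of $[0,14/\epsilon]$ of length $\epsilon^{\kappa+3}/C$. Returning to the original time variable, and using $2N\ge3\kappa+12$, we obtain
$$\rho(t_0)^{2N}\le C\int_0^\infty\frac{|\mathcal R(t_0+t)|^2}{(1+t)^3}\,dt.$$
This also holds when $\rho(t_0)=0$. Since $\mathcal R$ is bounded,
$$\int_{t_1}^{t_2}|\mathcal R(t_0+t)|^2\,dt_0\le\int_{t_1}^{t_2}|\mathcal R|^2+Ct.$$
Integration over $t_0$ therefore gives $\int_{t_1}^{t_2}\rho^{2N}\le C(1+\int_{t_1}^{t_2}|\mathcal R|^2)$. With (\ref{compare}) this proves (a). The resulting $C_0$ is computed without knowing whether $Q$ has a zero.

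\emph{Proof of (b).} Let $Q(\mu)=0$ with $\mu\in\mathbb Z^d$. Implied constants may now depend on $\mu$. All the expressions (\ref{res}) vanish for
$$\rho=\epsilon,\quad r_k=\epsilon\mu_k,\quad Z=\epsilon e^{i\epsilon t},\quad W_k=\epsilon e^{i\mu_k\epsilon t},\quad V_k=\epsilon\,\frac{e^{i\mu_k\epsilon t}-1}{e^{i\epsilon t}-1}.$$
Because the $\mu_k$ are integers, the real components of this solution have the form $\epsilon y_j(\epsilon t)$, with fixed $2\pi$-periodic trigonometric polynomials $y_j$. Put $a_{2j-1}=(y_j+1)/2$, $a_{2j}=(y_j-1)/2$ and
$$\zeta_l(t)=\sqrt\epsilon\,a_l(\epsilon t)e^{i\omega_lt},\qquad\varphi_\epsilon=\frac2\theta\re\sum_\alpha\zeta^\alpha.$$
Then $|\zeta_{2j-1}|^2-|\zeta_{2j}|^2=\epsilon y_j(\epsilon t)$. The function $\varphi_\epsilon$ has period $2\pi/\epsilon$, and it and its first $n$ derivatives are $O(\sqrt\epsilon)$.

Each $\zeta^\alpha$ is a sum of a bounded number of exponentials, with bounded coefficients and frequencies $\omega_\alpha+O(\epsilon)$. By the choice of the $p_\alpha$, when $x_n=\xi+\varphi_\epsilon$ we have
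$$z_\alpha=\zeta^\alpha+O(\epsilon^{N+1}),\qquad z_\alpha'=(\zeta^\alpha)'+O(\epsilon^{N+1}),$$
independently of $\xi$. Substituting $\zeta^\alpha$ for $z_\alpha$ would give $\widetilde{\mathcal R}=0$, $\Delta=0$ and $E=\epsilon^N$ exactly. The true values differ from these by $O(\epsilon^{N+1})$, which proves (b) and the lemma.

\medskip
Theorem \ref{undec} also limits the method of proving optimality by integrating a polynomial along trajectories. For some $h$ in case (N) there is no polynomial $V$ with $h(x)\le\nabla V(x)\cdot x'$ for all $x\in[0,1]^n$ and $\sigma\ge0$, where $x'$ is given by (\ref{chain}). Indeed, such a $V$ implies (N), and its existence in each fixed degree is decidable by Tarski's theorem. If one always existed, we could decide the solvability of $Q=0$ by looking in parallel for $V$ and for an integer zero.

The number of driven transitions in Theorem \ref{dichotomy}(b) is fixed but very large. We do not know whether two already suffice.

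\end{document}
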